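\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Lower Bounds for Group Sparse Regression\\ via Hidden Gaussian Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regressor supported on $k$ of $M$ groups, with $s$ features in all, is determined by $O(s)$ noiseless Gaussian samples, whatever the condition number $\kappa$ of their covariance. Jain, Rao and Dhillon announced a bound of about $s+\kappa^2k\log M$ samples for greedy hard thresholding, in which conditioning affects only the cost of locating the groups. We show that it also multiplies $s$. When the covariance is unknown, low-degree tests and greedy methods with arbitrary selection rules need $\Omega\big(\kappa s/\log^2\frac{es}{k\log M}\big)$ samples, even for disjoint groups and without noise. Forward selection matches this up to the squared logarithm. In particular, a bound $O(s+\Psi(\kappa)k\log M)$ for these methods forces $\Psi(\kappa)\ge \exp(\Omega(\sqrt\kappa))$. The proof uses a chain of $L$ latent Gaussians, which costs a factor $L^2$ in the condition number and reduces the detectable signal by a factor $2^{L}$.
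\end{abstract}

\section{Introduction}

Group structure helps in high dimensional regression because a whole group of features can be located at the price of one. Correlation between features hurts, because efficient algorithms need more samples as the covariance becomes poorly conditioned. This paper asks whether the first effect can cancel the second.

Consider the linear model
\begin{equation}\label{eq:model}
y=Xw^*,
\end{equation}
where the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors, $\Sigma$ is unknown with condition number at most $\kappa$, and $w^*$ is supported on $k$ out of $M$ known groups. Let $s$ be the largest size of a union of $k$ groups. Exhaustive search recovers $w^*$ from $2s$ samples for every $\kappa$. For efficient methods and $\kappa=O(1)$, the benchmark is $s+k\log M$: one term for fitting the coefficients and one for finding the groups.

Jain, Rao and Dhillon \cite{jrd} analyzed iterative hard thresholding (IHT) in this model for arbitrary $\kappa$. Their introduction gives the sample size for accuracy $\epsilon$ as
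\begin{equation}\label{eq:announced}
n\asymp\Big(s\log\frac1\epsilon+\kappa^2k\log M\Big)\log\frac1\epsilon .
\end{equation}
By \eqref{eq:announced}, poor conditioning would be free once groups have $\kappa^2\log M$ features. Their formal statement \cite[Theorem 3.2]{jrd} is weaker. There $s$ is measured on the groups that the algorithm retains, and for disjoint groups of equal size this inflates it by a factor of order $\kappa^2\log(\kappa/\epsilon)$. It is thus left open whether \eqref{eq:announced} is attainable, by IHT or by a better algorithm.

We show that it is not attainable by two broad classes of algorithms, and that the right power of $\kappa$ in front of $s$ is one. The lower bound is
\begin{equation}\label{eq:main}
n\ \gtrsim\ \frac{\kappa s}{\Lambda^2},\qquad \Lambda:=\log\frac{es}{k\log M}.
\end{equation}
It holds for tests that are sums of arbitrary functions of a limited number of groups, which include low-degree polynomials (Theorem~\ref{thm:lowdeg}). It also holds for algorithms that choose groups by arbitrary adaptive scores, which include the algorithm of \cite{jrd} (Theorem~\ref{thm:greedy}). It follows that replacing $\kappa^2$ in \eqref{eq:announced} by any polynomial, or even by $\exp(o(\sqrt\kappa))$, does not repair the bound (Corollary~\ref{cor:exp}). In the other direction, $O(\kappa(s+k\log M))$ samples suffice for constant relative prediction error with arbitrary overlapping groups (Theorem~\ref{thm:upper}).

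Both lower bounds are unconditional statements about their classes. They are evidence, not proof, of hardness for all polynomial time algorithms; general forms of the low-degree conjecture have counterexamples \cite{mao}.

\subsection{Related Work}

For ordinary sparsity, IHT succeeds when it retains $O(\kappa^2k)$ features \cite{jtk}. Forward selection needs $O(\kappa k\log\frac1\epsilon)$ \cite{ssz}, and regularized thresholding needs $O(\kappa k)$ \cite{as}. Lin, Mirrokni and Woodruff \cite{lmw} showed that the last exponent is optimal under a small-set expansion hypothesis. That result, like the hardness result of Zhang, Wainwright and Jordan \cite{zwj}, concerns worst-case designs and sparse outputs. It does not bound the sample size in \eqref{eq:model}.

The closest lower bounds are those of Kelner, Koehler, Meka and Rohatgi \cite{kkmr} and Buhai, Ding and Tiegel \cite{bdt}. They give low-degree evidence that ordinary sparse regression with unknown Gaussian covariance needs about $k^2$ samples, on instances with $\kappa$ of order $k$. Padding each feature to a group of size $B$ leaves this bound at about $\kappa k$, which is below the trivial bound $s=kB$ once $B\ge\kappa$. Spreading their signal over each group does not appear to help enough. A rough calculation shows that active groups then stand out in $\|X_G^\top y\|^2$ at $n\approx\kappa k\sqrt{B\log M}$, the chi-square selection scale of \cite{bmnt}, and this is at most $s+\kappa^2k\log M$. So those constructions are consistent with \eqref{eq:announced}.

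We borrow from \cite{kkmr,bdt} the idea of planting a sparse linear relation among features that otherwise look independent. Kong and Valiant \cite{kv} showed that an unknown covariance limits how well one can estimate the unexplained variance of a dense regression. That phenomenon suggested our chain, whose tridiagonal form is that of Nesterov's worst-case quadratic \cite{nesterov}. The random sparsification is in the style of Maurey \cite{pisier}. Our class of tests is the low coordinate degree class of Hopkins \cite{hopkins} and Kunisky \cite{kunisky}, with groups as coordinates. We follow \cite{fp} in the notion of separation and in conditioning on a good event.

\section{Group Sparse Regression with Unknown Covariance}\label{sec:prob}

The lower bounds use $M$ disjoint groups of size $B$ and an even number $k$ of active groups. Thus $s=kB$ and $\Lambda=\log(eB/\log M)$. We assume
\begin{equation}\label{eq:regime}
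B\ge\log M,\qquad \kappa\ge2000\Lambda^2,\qquad \kappa^2B\le k\le M^{1/3}.
\end{equation}
The first two conditions say that $s$ dominates $k\log M$ and that \eqref{eq:main} is not trivial. Limits are taken as $M\to\infty$, uniformly over \eqref{eq:regime}; in particular $\kappa$ may be constant.

We write $X_G$ for the columns in a group $G$, and $X_T$ for those in a set $T$ of groups. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The risk $\risk(w)$ is the mean squared error of $w$ on a fresh sample. In model \eqref{eq:model} it equals $\|w-w^*\|_\Sigma^2$, where $\|w\|_\Sigma^2=w^\top\Sigma w$.

\begin{definition}[Group degree]
A statistic $f(y,X)$ has group degree at most $D$ if it is a finite sum of functions, each depending only on $y$ and the columns of at most $D$ groups. The summands must be square integrable under the null law $\PP_0$ of Section~\ref{sec:null}, and are otherwise arbitrary.
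\end{definition}

Every polynomial of degree $D$ has group degree at most $D$.

\begin{definition}[Selection algorithm]
A selection algorithm with budget $Q$ starts by seeing $y$. In each of at most $Q$ steps it chooses a measurable score $\phi:\R^{n\times B}\to\R$, based on everything it has seen. The unopened group with the largest $\phi(X_G)$ is then opened, revealing its label and columns. Ties are broken by a uniformly random order. The output is any vector supported on opened groups. The algorithm may be randomized, and its running time is unrestricted.
\end{definition}

Started at zero, group IHT uses an unopened group only through the rank of its score $\|X_G^\top(y-Xw_t)\|$. If it retains $k'$ groups for $t_*$ iterations, it is a selection algorithm with budget $k't_*$. This holds for any step sizes, with or without full corrections. Group orthogonal matching pursuit, block CoSaMP and Frank--Wolfe over the group norm ball are selection algorithms for the same reason.

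\subsection{The Hard Instance}\label{sec:hard}

Set
\[
h=k/2,\qquad L=\lceil\Lambda\rceil,\qquad R=\Big\lfloor\frac{\kappa}{240L^2}\Big\rfloor\ge2,\qquad q=hRB,\qquad \tau=\sqrt{RL}.
\]
Call the first $hR\le\sqrt M$ groups the \emph{front}, and divide them into $h$ bins of $R$ groups. The front has $q$ features. The other $N=M-hR$ groups form the \emph{back}. An instance is given by three independent random choices.
\begin{enumerate}
\item A uniformly random $U\in\R^{q\times L}$ with orthonormal columns. Let $u$ be the sum of its columns.
\item A uniformly random group from each bin. Let $S$ be their union, and let $\beta=Ru_S$, where $u_S$ is $u$ with the entries outside $S$ set to zero. The average of $\beta$ over $S$ is $u$. Put $d=\beta-u$.
\item A uniformly random set $V$ of $h$ back groups, and a unit vector $v\in\R^{NB}$ supported on them. Its blocks $v_G$, $G\in V$, are independent and uniform on the sphere of radius $h^{-1/2}$.
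\end{enumerate}
To draw one sample, take independent standard Gaussians $\zeta_0,\dots,\zeta_L\in\R$, $g'\in\R^q$ and $g''\in\R^{NB}$. The response is $\zeta_0$. The front and back features are
\begin{equation}\label{eq:sample}
\begin{aligned}
x'&=U(\zeta_0-\zeta_1,\ \dots,\ \zeta_{L-1}-\zeta_L)^\top+(I-UU^\top)g',\\
x''&=\rho v+(I-vv^\top)g'',\qquad\text{where }\ \rho=\frac{\zeta_0-\ip{\beta}{x'}}{\tau}=\frac{\zeta_L-\ip{d}{x'}}{\tau}.
\end{aligned}
\end{equation}
The two expressions for $\rho$ agree because $\ip{u}{x'}=\zeta_0-\zeta_L$. Given the instance, $x=(x',x'')$ is a centered Gaussian vector and $\zeta_0=\ip{w^*}{x}$ for $w^*=(\beta,\tau v)$. This regressor uses $k$ groups, and $\risk(0)=1$.

\begin{lemma}\label{lem:cond}
If $\|u_S\|^2\le2L/R$, then the covariance of $x$ satisfies $\frac1{12RL^2}I\preceq\Sigma\preceq20I$. In particular its condition number is at most $\kappa$. The hypothesis holds with probability $1-o(1)$.
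\end{lemma}

The proof is in Appendix~\ref{app:cond}. Let $\PP$ be the joint law of an instance and $n$ independent samples from it. Let $\PP_1$ be $\PP$ conditioned on $\|u_S\|^2\le 2L/R$. Every instance drawn by $\PP_1$ is a valid instance of \eqref{eq:model}.

\subsection{The Null Instance}\label{sec:null}

The null law $\PP_0$ draws $U$, the responses and the front features as $\PP$ does. It replaces the back features by independent standard Gaussians. Since the front does not depend on $S$, all information about the active groups lies in the back.

\section{Theoretical Lower Bounds}\label{sec:theory}

\begin{theorem}\label{thm:lowdeg}
There is an absolute constant $0<c_0\le 1/2000$ with the following property. Assume \eqref{eq:regime}, and let $n\le c_0\kappa s/\Lambda^2$ and $D= \lfloor k/(\kappa^2B)\rfloor$.
\begin{enumerate}
\item[(a)] Uniformly over all $f$ of group degree at most $D$ with finite variance under $\PP_1$,
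\[
|\E_1f-\E_0f|\le o(1)\cdot\Big(\sqrt{\Var_1f}+\sqrt{\Var_0f}\Big).
\]
\item[(b)] Under $\PP_0$, every estimator $\hat w$ has $\risk(\hat w)\ge0.9$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

The main steps are stated in Section~\ref{sec:why}, and the proof is completed in Appendix~\ref{app:lowdeg}.

\subsubsection*{Remarks}
Part (b) turns any learner into a test. Suppose a learner reaches risk $1/2$ in model \eqref{eq:model} from $n/2$ samples, with probability $2/3$. Run it on half of the data, and accept if its mean squared error on the other half is below $0.7$. As $n\to\infty$, this test accepts with probability at least $2/3-o(1)$ under $\PP_1$ and $o(1)$ under $\PP_0$. The learner's output may be dense. Part (a) says that no statistic of group degree $D$ even weakly separates these two laws.

Since $\Sigma\preceq20I$, a guarantee $\|\hat w-w^*\|\le0.1$ implies risk below $1/2$, so parameter recovery is covered too. Adding independent noise to $y$ does not affect the lower bounds, since the proofs allow both $y$ and the noise vector to be revealed.

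\subsection{Lower Bounds for Greedy Methods}

For selection algorithms we bound the risk directly.

\begin{theorem}\label{thm:greedy}
Assume \eqref{eq:regime} and let $n\le c_0\kappa s/\Lambda^2$. Under $\PP_1$, the output of every selection algorithm with budget $Q\le M^{0.98}/k^2$ satisfies $\|\hat w-w^*\|_\Sigma^2\ge0.9\,\|w^*\|_\Sigma^2$ with probability $1-o(1)$.
\end{theorem}

\begin{corollary}\label{cor:exp}
Fix $\kappa$ and numbers $C_1,\Psi\ge1$ with $\log(2e\Psi)\le\sqrt{c_0\kappa/(4C_1)}$. Let $k=2\lfloor M^{1/10}\rfloor$ and $B=\lceil\Psi\log M\rceil$. For every $n\le2C_1(s+\Psi k\log M)$, the conclusions of Theorems~\ref{thm:lowdeg} and~\ref{thm:greedy} hold up to group degree $M^{0.09}$ and budget $M^{0.7}$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:greedy}.

\subsubsection*{Remarks}
For fixed $\kappa$ and $\epsilon$, the algorithm of \cite{jrd} opens $O(k)$ groups, far below the budget in Corollary~\ref{cor:exp}. Hence \eqref{eq:announced} is false for that algorithm when $s$ is the size of $k$ groups. This does not contradict their Theorem 3.2, which uses the larger $s$.

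The corollary also limits every repair of \eqref{eq:announced} within our two classes. If the coefficient $C_1$ of $s$ is constant, the coefficient $\Psi$ of $k\log M$ must be $\exp(\Omega(\sqrt\kappa))$. If $\Psi$ is polynomial in $\kappa$, then $C_1$ must be $\Omega(\kappa/\log^2\kappa)$.

\subsection{Why the Active Groups Stay Hidden}\label{sec:why}

Fix a sufficiently small absolute constant $\gamma>0$ and put $c_0=\gamma/3840$. Since $q\ge\kappa s/(3840\Lambda^2)$ and a procedure may ignore samples, it suffices to prove the lower bounds for $n=\lfloor\gamma q\rfloor$. We fix this value here and in Appendices~\ref{app:cond}--\ref{app:greedy}.

Let $A\in\R^{n\times q}$ be the front data. Let $z_0=y,z_1,\dots,z_L$ and $r$ be the vectors in $\R^n$ that collect $\zeta_0,\dots,\zeta_L$ and $\rho$ over the samples. Then
\begin{equation}\label{eq:r}
r=(z_L-Ad)/\tau .
\end{equation}
An active back group differs from noise through a weak correlation with $r$. To detect it, one needs a prediction of $r$ from $(y,A)$. The term $Ad$ has conditional mean zero, because $S$ is independent of the front. The difficulty is the term $z_L=y-Au$. If it were zero, $\Sigma$ would be singular. If it were ordinary regression noise, $y$ itself would predict it. The chain avoids both problems: $\zeta_L$ has variance $1/(L+1)$ given $U$ and $x'$, yet its predictable part is exponentially small in $L$.

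\begin{lemma}\label{lem:chain}
With probability $1-o(1)$ over $(y,A)$, the vector $m_L=\E[z_L\mid y,A]$ satisfies
\[
\|m_L\|\le2^{-L}\sqrt{2n}+4k^{1/4},\qquad \E\big[e^{\ip{a}{z_L-m_L}}\mid y,A\big]\le e^{\|a\|^2}\quad\text{for all }a\in\R^n .
\]
\end{lemma}

Here and below, $\E$ without a subscript refers to $\PP$. The lemma implies that any $D$ active back groups give little evidence against the null, even to an observer who knows their location and sees the whole front.

\begin{lemma}\label{lem:local}
There is an event $\cE\subseteq\{\|u_S\|^2\le2L/R\}$, determined by $(U,S,A,z_0,\dots,z_L)$ and with $\PP(\cE)=1-o(1)$, such that the following holds for large $M$. Let $T$ be a set of at most $D$ back groups, and condition on any value of $V$ containing $T$. The law of $(y,A,X_T)$ restricted to $\cE$ has a density $\ell_T$ with respect to its law under $\PP_0$. This density does not depend on $V$, and
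\[
\E_0\,\ell_T^2\le M^{|T|/100}.
\]
\end{lemma}

We prove these lemmas in Appendices~\ref{app:chain} and~\ref{app:local}. Both theorems follow because this much evidence is too little to find $h$ groups among $N$.

\section{A Nearly Matching Upper Bound for Overlapping Groups}\label{sec:upper}

Group forward selection starts at $w_0=0$. At each step it adds the group maximizing $\|X_G^\top(y-Xw_t)\|$, and refits by least squares on the union of the chosen groups. The next statement is the argument of Shalev-Shwartz, Srebro and Zhang \cite{ssz} applied to groups. We include it to show how tight \eqref{eq:main} is, and prove it in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
There are absolute constants $C,c>0$ such that the following holds in model \eqref{eq:model}, for any $M\ge2$ groups, possibly overlapping, and any $0<\epsilon<1$. If $n\ge C\kappa(s+k\log M)\log(2/\epsilon)$, then $t_*=\lceil8\kappa k\log(2/\epsilon)\rceil$ steps of group forward selection give $\|w_{t_*}-w^*\|_\Sigma\le\epsilon\|w^*\|_\Sigma$ with probability at least $1-2e^{-cn}$.
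\end{theorem}

\subsubsection*{Remarks}
Assume \eqref{eq:regime} and $M\ge k^4$, so that forward selection fits within the budget of Theorem~\ref{thm:greedy}. The number of samples that selection algorithms with this budget need to halve the risk then lies between $c_0\kappa s/\Lambda^2$ and $O(\kappa s)$. It is $\Theta(\kappa s)$ when $B=O(\log M)$. It is determined up to $O(\log^2\kappa)$ when $B/\log M$ is polynomial in $\kappa$, which includes the size $B=\kappa^2\log M$ at which \eqref{eq:announced} promises $O(s)$.

\section{Conclusions and Discussion}

For greedy methods, the factor $\kappa^2$ that multiplies the support size in the formal guarantee of \cite{jrd} can be lowered to $\kappa$. It cannot be lowered below $\kappa/\Lambda^2$, and low-degree tests meet the same barrier. Neither overlap nor noise is needed for this. We have not determined whether the factor $\Lambda^2$ is necessary, and our construction needs many active groups, $k\ge\kappa^2B$. It also remains open to derive \eqref{eq:main} for all polynomial time algorithms from a standard assumption such as planted clique.

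\appendix

\section{Standard Facts and Proof of Lemma~\ref{lem:cond}}\label{app:cond}

By \eqref{eq:regime}, $B$ and $k$ tend to infinity, $L=O(\log k)$ and $k=o(n)$. We use three standard facts. In the first two, $Y$ is an $a\times b$ standard Gaussian matrix with $a\le b$.
\begin{enumerate}
\item[(F1)] Except with probability $2e^{-t^2/2}$, all singular values of $Y$ lie within $\sqrt a+t$ of $\sqrt b$ \cite{ds}.
\item[(F2)] The matrix $\Phi=YY^\top$ has density proportional to $(\det\Phi)^{(b-a-1)/2}e^{-\tr\Phi/2}$ on the positive definite cone. If $b>a+3$, then $\E\|\Phi^{-1}\|_F^2=\frac{a(b-1)}{(b-a)(b-a-1)(b-a-3)}$ \cite{vr}.
\item[(F3)] If $z$ has density $e^{-\psi}$ on a convex set and $\psi$ is $\frac12$-strongly convex, then $\Cov(z)\preceq2I$ \cite{bl}. The same holds for every exponential tilt of $z$, so $\E e^{\ip{\lambda}{z-\E z}}\le e^{\|\lambda\|^2}$ for all $\lambda$.
\end{enumerate}

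\begin{proof}[Proof of Lemma~\ref{lem:cond}]
The vector $u$ is distributed as $\sqrt L\,g/\|g\|$ with $g\sim N(0,I_q)$, and $|S|=q/R\to\infty$. Hence $R\|u_S\|^2/L\to1$ in probability, which proves the last claim. Under the hypothesis,
\[
\|d\|^2=(R^2-2R)\|u_S\|^2+L\le2RL=2\tau^2 .
\]
Fix $a\in\R^q$ and $b\in\R^{NB}$. Put $t=\ip bv$ and $\tilde a=a-td/\tau$, so that $\|a-\tilde a\|^2\le2t^2$. Let $(\alpha_1,\dots,\alpha_L)^\top=U^\top\tilde a$, $\alpha_0=0$ and $\alpha_{L+1}=t/\tau$. By \eqref{eq:sample},
\[
\ip a{x'}+\ip b{x''}=\sum_{j=0}^L(\alpha_{j+1}-\alpha_j)\zeta_j+\ip{(I-UU^\top)\tilde a}{g'}+\ip{b-tv}{g''}.
\]
The variance of this expression is
\[
\mathcal V=\Delta+\|(I-UU^\top)\tilde a\|^2+\|b-tv\|^2,\qquad \Delta=\sum_{j=0}^L(\alpha_{j+1}-\alpha_j)^2 .
\]
Cauchy--Schwarz gives $\alpha_j^2\le j\Delta$. Therefore $\|U^\top\tilde a\|^2\le L^2\Delta$ and $t^2\le\tau^2(L+1)\Delta\le2RL^2\Delta$. It follows that
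\[
\|a\|^2+\|b\|^2\le2\|\tilde a\|^2+5t^2+\|b-tv\|^2\le12RL^2\,\mathcal V .
\]
Conversely, $\Delta\le4\sum_j\alpha_j^2$ and $\tau\ge1$. So $\mathcal V\le4(\|\tilde a\|^2+\|b\|^2)\le8\|a\|^2+20\|b\|^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

\begin{proof}
Let $Z=[z_1,\dots,z_L]$, and let $H\in\R^{n\times L}$ have columns $H_j=z_{j-1}-z_j$. The rows of $H$ are independent $N(0,\Omega)$ vectors, where $\Omega$ is tridiagonal with entries $-1,2,-1$. For fixed $y$, the map $Z\mapsto H$ is an affine bijection whose linear part has norm at most $2$.

\paragraph{The posterior.}
Complete $U$ to a Haar orthogonal matrix $O$. Then $A=[H,Y]O^\top$, where $Y$ is an $n\times(q-L)$ standard Gaussian matrix, and $O$, $Y$ and $(y,Z)$ are independent. Define
\[
W_0=YY^\top,\qquad W=AA^\top=W_0+HH^\top,\qquad \nu=q-L-n-1,\qquad K=\nu W^{-1}.
\]
Given $(y,Z,Y)$, the matrix $A$ is uniform among the matrices with $AA^\top=W$. So conditioning $Z$ on $(y,A)$ is the same as conditioning on $(y,W)$. By (F2), the conditional density is
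\begin{equation}\label{eq:post}
\pi(Z)\propto\exp\Big(-\tfrac12\|Z\|_F^2+\tfrac12\|H\|_F^2\Big)\det(W-HH^\top)^{\nu/2}\qquad\text{on }\{HH^\top\prec W\}.
\end{equation}

By (F1), with probability $1-o(1)$ we have $\|y\|^2\le2n$ and $\|H\|\le4\sqrt n$, and the singular values of $Y$ lie within $2\sqrt n$ of $\sqrt{q-L}$. The eigenvalues of $W/q$ are then $1+O(\sqrt\gamma)$. Put $\theta=\tr W^{-1}$. For small enough $\gamma$, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|y\|^2\le2n,\qquad \tfrac q2I\preceq W\preceq2qI,\qquad \|K-I\|\le\tfrac1{64},\qquad \theta\|K\|\le\tfrac1{256}.
\end{equation}
These conditions depend only on $(y,A)$.

\paragraph{Concentration.}
Let $J=W^{-1/2}H$. The support of $\pi$ is the convex set $\{\|J\|<1\}$. Expanding the logarithm of the determinant gives
\[
-\log\pi(Z)=\text{const}+\tfrac12\|Z\|_F^2+\tfrac12\tr\big(H^\top(K-I)H\big)+\frac\nu2\sum_{i\ge2}\frac1i\tr\big((J^\top J)^i\big).
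\]
Each term of the series is a power of a Schatten norm of $J$, and so is convex in $Z$. Under \eqref{eq:good}, the two quadratic terms together have Hessian at least $(1-\frac4{64})I$. The second claim of the lemma now follows from (F3).

\paragraph{An equation for the means.}
A bar denotes conditional expectation given $(y,A)$. Let $m_j=\bar z_j$, so that $m_0=y$. Put $\Gamma=H-\nu W_0^{-1}H$, with columns $\Gamma_1,\dots,\Gamma_L$, and $\Gamma_{L+1}=0$. Differentiating \eqref{eq:post} gives $\nabla_{z_j}\log\pi=-z_j+\Gamma_{j+1}-\Gamma_j$. Since $\nu>2$, the density $\pi$ extended by zero is continuously differentiable with compact support. Its gradient therefore integrates to zero, which says that
\begin{equation}\label{eq:stein}
m_j=\bar\Gamma_{j+1}-\bar\Gamma_j,\qquad1\le j\le L .
\end{equation}
From $W=W_0+HH^\top$ we get $\nu W_0^{-1}H=KH(I+H^\top W_0^{-1}H)$. Let $F=H^\top W_0^{-1}H-\theta\Omega$. As $K$ and $\theta$ are functions of $A$,
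\begin{equation}\label{eq:gamma}
\bar\Gamma=(I-K)\bar H-\theta K\bar H\Omega-K\,\overline{HF}.
\end{equation}

\paragraph{The error term.}
We bound $F$ without conditioning on $(y,A)$, using that $H$ and $W_0$ are independent. Given $W_0$, the entry $H_i^\top W_0^{-1}H_j$ has mean $\Omega_{ij}\tr W_0^{-1}$ and variance $(\Omega_{ii}\Omega_{jj}+\Omega_{ij}^2)\|W_0^{-1}\|_F^2\le8\|W_0^{-1}\|_F^2$. The matrix $W_0^{-1}-W^{-1}$ has rank at most $L$ and lies between $0$ and $W_0^{-1}$. Hence $|\tr W_0^{-1}-\theta|\le\sqrt L\,\|W_0^{-1}\|_F$. Using $\|\Omega\|_F^2\le6L$ and (F2),
\[
\E\|F\|_F^2\le2(8+6)L^2\,\E\|W_0^{-1}\|_F^2=O(L^2n/q^2).
\]
Let $\xi=\E[\|HF\|_F\mid y,A]$. Since $\E\|H\|_F^2=2nL$, Cauchy--Schwarz gives $\E\xi=O(L^{3/2})$. By Markov's inequality, $\xi\le k^{1/4}$ with probability $1-o(1)$.

\paragraph{Decay along the chain.}
Assume \eqref{eq:good}. Put $\mu_j=\|m_j\|$, and let $\mu_j^+$ be the largest $\mu_i$ with $0\le i\le L$ and $|i-j|\le2$. Columns $j$ and $j+1$ of $\bar H$ have norm at most $2\mu_j^+$, and those of $\bar H\Omega$ have norm at most $8\mu_j^+$. By \eqref{eq:stein} and \eqref{eq:gamma}, for $1\le j\le L$,
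\[
\mu_j\le2\Big(\frac2{64}+\frac8{256}\Big)\mu_j^++2\|K\|\xi\le\frac18\mu_j^++3\xi .
\]
Let $\chi=\max_{0\le j\le L}2^j(\mu_j-4\xi)$. Suppose that $\chi>0$ and that the maximum is attained at some $j\ge1$. Then $\mu_j^+\le2^{2-j}\chi+4\xi$, so $\mu_j-4\xi\le2^{-j}\chi/2$, a contradiction. Hence $\chi\le\mu_0$, and $\mu_L\le2^{-L}\|y\|+4\xi$. This proves the first claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
Let $\cE$ be the intersection of the following events.
\begin{enumerate}
\item[(E1)] The pair $(y,A)$ satisfies \eqref{eq:good} and the conclusions of Lemma~\ref{lem:chain}.
\item[(E2)] Every front group has $\|u_G\|^2\le10LB/q$.
\item[(E3)] $\|u_S\|^2\le2L/R$ and $\|r\|^2\le25n$.
\end{enumerate}
Each has probability $1-o(1)$. For (E2), write $u=\sqrt Lg/\|g\|$. By (F1), $\|g_G\|^2\le8B$ except with probability $2e^{-B}\le2/M$. There are at most $\sqrt M$ front groups, and $\|g\|^2\ge0.8q$ with probability $1-o(1)$. For (E3), given an instance with $\|u_S\|^2\le2L/R$, the entries of $r$ are independent copies of $\ip v{x''}$. This is a centered Gaussian of variance at most $20$, by Lemma~\ref{lem:cond}.

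\paragraph{The vector $r$ is hard to predict.}
Put $m=m_L/\tau$. We have $\tau^2\ge R\ge2$ and $n\le\gamma hRB$. So on (E1), for large $M$,
\[
\|m\|^2\le n\qquad\text{and}\qquad\|m\|^2\le\Upsilon:=4^{1-L}\gamma hB+32\sqrt k .
\]
Fix $a\in\R^n$ and condition on $(U,y,Z,A)$, which is independent of $S$. Let $\eta_G=\ip{u_G}{A_G^\top a}$. Then $\ip a{Ad}$ is a sum over bins of independent centered terms $R\eta_{G^*}-\sum_{G\in\text{bin}}\eta_G$, where $G^*$ is the chosen group of the bin. Each term ranges over an interval of length at most $2R\max_{G\in\text{bin}}|\eta_G|$. On (E1) and (E2), Hoeffding's lemma gives
\[
\log\E_S\,e^{-\ip a{Ad}/\tau}\le\frac{R^2}{2\tau^2}\sum_G\eta_G^2\le\frac{R^2}{2\tau^2}\cdot\frac{10LB}q\cdot\|W\|\,\|a\|^2\le10RB\|a\|^2 .
\]
We drop (E3) from the indicator of $\cE$, average over $S$, then drop (E2) and apply Lemma~\ref{lem:chain}. By \eqref{eq:r}, this yields
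\begin{equation}\label{eq:mgf}
\E\big[\one_{\cE}\,e^{\ip ar}\mid y,A\big]\le\exp\big(\ip am+11RB\|a\|^2\big)\qquad\text{for all }a\in\R^n .
\end{equation}

\paragraph{The likelihood ratio.}
For empty $T$ the density is $\PP(\cE\mid y,A)\le1$. Let $t=|T|\ge1$, and note that $\|v_T\|^2=t/h\le1/2$. Given the front variables and $v$, the rows of $X_T$ are independent with laws $N(r_iv_T,I-v_Tv_T^\top)$. Let $\ell_{r,v_T}(X_T)$ be their joint density relative to the standard Gaussian. Then $\ell_T$ is the average of $\one_{\cE}\ell_{r,v_T}$ over $v_T$ and over $(U,S,Z)$ given $(y,A)$. It does not depend on $V$.

Take two parameter pairs $(r,v_T)$ and $(r',v_T')$, and let $\omega=\ip{v_T}{v_T'}$. For standard Gaussian $X_T$,
\begin{equation}\label{eq:mehler}
\E_{X_T}\big[\ell_{r,v_T}\ell_{r',v'_T}\big]=(1-\omega^2)^{-n/2}\exp\Big(\frac{2\omega\ip r{r'}-\omega^2(\|r\|^2+\|r'\|^2)}{2(1-\omega^2)}\Big).
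\end{equation}
To check this for one row, let $g$ be standard Gaussian. Add independent $N(0,1-t/h)$ noises to $\ip{v_T}g$ and $\ip{v_T'}g$, and call the results $\upsilon$ and $\upsilon'$. The law of $g$ given $\upsilon=r_i$ is $N(r_iv_T,I-v_Tv_T^\top)$. By Bayes' rule, its density ratio is $p_\upsilon(r_i\mid g)/p_\upsilon(r_i)$, and likewise for $\upsilon'$. The mean of the product of these ratios is the joint density of $(\upsilon,\upsilon')$ at $(r_i,r_i')$ divided by the product of its marginals. This pair is standard bivariate normal with correlation $\omega$, which gives \eqref{eq:mehler}.

\paragraph{The second moment.}
Let primes denote a second copy of $(U,S,Z,v_T)$, conditionally independent of the first given $(y,A)$. Then $\omega$ is independent of all front variables, and $|\omega|\le1/2$. Put $\tilde\omega=\omega/(1-\omega^2)$, so that $|\tilde\omega|\le\frac43|\omega|$. By \eqref{eq:mehler},
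\[
\E_0\ell_T^2\le\E\Big[\one_{\cE}\one_{\cE'}\exp\big(n\omega^2+\tilde\omega\ip r{r'}\big)\Big].
\]
Apply \eqref{eq:mgf} to $r$ with $a=\tilde\omega r'$, using $\|r'\|^2\le25n$ on $\cE'$. Then apply it to $r'$ with $a=\tilde\omega m$, using $\|m\|^2\le n$. We obtain
\begin{equation}\label{eq:second}
\E_0\ell_T^2\le\E_\omega\exp\big(n\omega^2+|\tilde\omega|\Upsilon+286RBn\tilde\omega^2\big)\le\E_\omega\exp\big(\tfrac43|\omega|\Upsilon+510RBn\omega^2\big).
\end{equation}

The inner product of two independent uniform unit vectors in $\R^B$ is symmetric, and its even moments are at most those of $N(0,1/B)$. Hence $\E e^{\lambda\omega}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, where $\sigma^2=t/(h^2B)$. Averaging over $\lambda\sim N(0,1/(2\sigma^2))$ gives $\E e^{\omega^2/(4\sigma^2)}\le\sqrt2$. Since $t\le k/(\kappa^2B)$ and $R\le\kappa/240$,
\[
510RBn\sigma^2\le1020\gamma R^2/\kappa^2\le\tfrac18 .
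\]
Also $\frac43|\omega|\Upsilon\le\omega^2/(8\sigma^2)+4\Upsilon^2\sigma^2$. So \eqref{eq:second} is at most $\sqrt2\exp(4\Upsilon^2\sigma^2)$. Finally, $L\ge\Lambda$ gives $16^{-L}B\le\log M$, and therefore
\[
4\Upsilon^2\sigma^2\le t\Big(128\gamma^2\,16^{-L}B+\frac{8192k}{h^2B}\Big)\le t\big(128\gamma^2\log M+o(1)\big).
\]
For $\gamma\le1/200$ and large $M$, this gives $\E_0\ell_T^2\le M^{t/100}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lowdeg}}\label{app:lowdeg}

\begin{proof}[Proof of (a)]
We allow each summand of $f$ to depend on all of $(y,A)$ and on $D$ back groups. Assume $\E_0f=0$. Under $\PP_0$, the back groups are independent of each other and of $(y,A)$. Apply the Efron--Stein decomposition in the back groups to each summand. This gives
\[
f=\sum_{|T|\le D}f_T(y,A,X_T),
\]
where $f_T$ has mean zero in each $X_G$, $G\in T$, when its other arguments are fixed. The terms are orthogonal under $\PP_0$, so $\Var_0f=\sum_T\E_0f_T^2$, and $\E_0f_\emptyset=0$.

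Under $\PP$, given $V$, the back groups outside $V$ are standard Gaussian and independent of everything else. So on $\cE$, the variables $(y,A,X_T)$ have the square integrable density $\ell_{T\cap V}$ relative to $\PP_0$. The decomposition of each summand thus remains valid almost surely on $\cE$. Moreover $\E[\one_{\cE}f_T\mid V]=0$ unless $T\subseteq V$. For $t=|T|\ge1$, Lemma~\ref{lem:local} gives
\[
|\E[\one_{\cE}f_T]|=\PP(T\subseteq V)\,|\E_0[\ell_Tf_T]|\le(h/N)^tM^{t/200}(\E_0f_T^2)^{1/2}.
\]
The pair $(y,A)$ has the same law under $\PP$ and $\PP_0$. Hence $|\E[\one_{\cE}f_\emptyset]|=|\E[\one_{\cE^c}f_\emptyset]|\le(\PP(\cE^c)\,\E_0f_\emptyset^2)^{1/2}$. By Cauchy--Schwarz,
\[
\big(\E[\one_{\cE}f]\big)^2\le\Big(\PP(\cE^c)+\sum_{t\ge1}\binom Nt\Big(\frac hN\Big)^{2t}M^{t/100}\Big)\Var_0f .
\]
The sum is at most $\exp(h^2M^{1/100}/N)-1$, which is $o(1)$ because $h\le M^{1/3}$ and $N\ge M-\sqrt M$.

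The laws $\PP$ and $\PP_1$ agree after conditioning on $\cE$. So $|\E_1[f\mid\cE]|\le o(1)\sqrt{\Var_0f}$. To finish, note that
\[
\big|\E_1f-\E_1[f\mid\cE]\big|=\frac{|\Cov_1(f,\one_{\cE})|}{\PP_1(\cE)}\le o(1)\sqrt{\Var_1f}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $a$ be the front part of $\hat w$. It is a function of $(y,A)$ and of independent randomness. The back features are independent noise, so the back part can only increase the risk. If $a=0$, the risk is at least $1$. Otherwise, rescale $a$ to unit length. On a fresh sample, $\ip a{x'}$ has covariance $(U^\top a)_1$ with the response, and variance at least $1-\|U^\top a\|^2$. The risk is at least one minus the squared correlation. It is therefore at least $14/15$ if $\|U^\top a\|\le1/4$.

Let $P$ project onto the row space of $A$. Since $AU=H$, we have $PU=A^\top W^{-1}H$. By the bounds in Appendix~\ref{app:chain}, with probability $1-o(1)$,
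\[
\|PU\|^2\le\|H\|^2\|W^{-1}\|\le32\gamma\le1/64 .
\]
The joint law of $(y,A,U)$ is invariant under rotations of $\R^q$. So given $(y,A)$, the law of $U$ is invariant under rotations of $\ker A$. Hence $\E_0\|U^\top(I-P)a\|^2\le L/(q-n)=o(1)$. By Markov's inequality, $\|U^\top a\|\le\frac18+\frac18$ with probability $1-o(1)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:greedy} and Corollary~\ref{cor:exp}}\label{app:greedy}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
We may work under $\PP$, which is within total variation distance $o(1)$ of $\PP_1$. Condition on $V$. For $G\in V$, let $\mathcal O_G$ be the event that the algorithm opens $G$ when the other groups of $V$ are made unavailable. All runs share the same internal randomness and tie-breaking order. If the true run opens some group of $V$, and $G$ is the first such group, then the two runs agree up to that step and $\mathcal O_G$ occurs.

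Suppose $X_G$ were independent standard Gaussian noise. The $N-h+1$ available back groups would then be i.i.d.\ given $(y,A)$. Given the history of the run, the unopened ones remain exchangeable. So each newly opened back group has a uniformly random label among them, and $\mathcal O_G$ would have probability at most $Q/(N-h+1)\le2Q/M$. By Lemma~\ref{lem:local} with $T=\{G\}$ and Cauchy--Schwarz,
\[
\sum_{G\in V}\PP(\cE\cap\mathcal O_G\mid V)\le h\big(M^{0.01}\cdot2Q/M\big)^{1/2}\le M^{-0.005}.
\]
Thus, with probability $1-o(1)$, the output equals the output $\hat w^0$ of the run in which all of $V$ is unavailable. The vector $\hat w^0$ vanishes on $V$, and is a function of $(y,A)$ and independent randomness. The response and the features outside $V$ have the same joint law as in the null instance. So $\hat w^0$ has the same risk as it has there, and Theorem~\ref{thm:lowdeg}(b) applies.
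\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
For large $M$ we have $\Lambda\le\log(2e\Psi)$, so $c_0\kappa/\Lambda^2\ge4C_1$. This gives $\kappa\ge2000\Lambda^2$, and the other conditions of \eqref{eq:regime} hold for large $M$. Since $\Psi k\log M\le s$, we have $n\le4C_1s\le c_0\kappa s/\Lambda^2$. Finally, $\lfloor k/(\kappa^2B)\rfloor\ge M^{0.09}$ and $M^{0.98}/k^2\ge M^{0.7}$ for large $M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
There are at most $M^{t_*+k}$ unions of at most $t_*+k$ groups, and each has at most $\lceil t_*/k+1\rceil s$ features. By (F1) and a union bound, with probability at least $1-2e^{-cn}$, every $w$ supported on such a union satisfies
\[
\tfrac n2\|w\|_\Sigma^2\le\|Xw\|^2\le2n\|w\|_\Sigma^2 .
\]
Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme eigenvalues of $\Sigma$. Put $\delta_t=w^*-w_t$ and $g=X^\top X\delta_t$, and let $G$ be the group chosen next. We may assume $X\delta_t\neq0$.

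The vector $g$ vanishes on the features chosen so far. Outside these features, $\delta_t$ is supported on the $k$ true groups. Hence
\[
\|X\delta_t\|^2=\ip g{\delta_t}\le\sqrt k\,\|g_G\|\,\|\delta_t\|\le\|g_G\|\,\|X\delta_t\|\sqrt{\frac{2k}{n\sigma_{\min}}}.
\]
A line search along $g_G$ lowers the squared residual by
\[
\frac{\|g_G\|^4}{\|Xg_G\|^2}\ge\frac{\|g_G\|^2}{2n\sigma_{\max}}\ge\frac{\|X\delta_t\|^2}{4\kappa k},
\]
and refitting does at least as well. After $t_*$ steps, $\|X\delta_{t_*}\|^2\le\frac{\epsilon^2}4\|Xw^*\|^2$. The two-sided bound above then gives $\|\delta_{t_*}\|_\Sigma^2\le\epsilon^2\|w^*\|_\Sigma^2$.
\end{proof}

\end{document}
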